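# Unsupervised Transfer Classification: Exploiting the Dependence among K Auxiliary Classes Can Take $K^{\Theta(K)}$ Examples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the convergence guarantee for unsupervised transfer classification can be improved. As in the model of Yang et al., the target label is never observed, and each of $K$ auxiliary labels is independent of the features given the target. The learner knows the joint table of the target with each auxiliary label and estimates the difference of class-conditional feature means. A fixed linear rule has squared error at most $1/(nJ)$, where $J$ is computed from the tables. A rule fitted to the dependence among the labels can be far better as $n\to\infty$.

We show that this gain can be delayed superexponentially. Take **any** tables with entries bounded away from zero and with one class whose correlation with the target is bounded away from zero. For large $K$ and $n_0\le n\le K^{cK}$, no estimator guarantees error below $(1-\epsilon)/(nJ)$, even if the target is promised to be within $\epsilon$ of an affine function of the auxiliary labels. Conversely, $K^K$ examples suffice to match the best unbiased affine rule. For balanced labels of equal rational accuracy, the exact threshold for doing so is $K^{(1-o(1))K}$.

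**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Unsupervised Transfer Classification, Lower Bounds, Weak Supervision, Flat Lattice Polytopes

## 1. INTRODUCTION

Unsupervised transfer classification, introduced by Yang, Jin, Jain, Zhou and Tong [17], builds a classifier for a class that has no labeled example. It uses

- examples labeled with $K$ auxiliary classes, and
- class information, which relates the target to each auxiliary class separately.

Yang et al. estimate the class-conditional feature means by regression and pass them to a maximum entropy model. Under a conditional independence assumption, called A1, their Theorem 2 bounds the error of these means, and their Theorem 4 deduces consistency. Their experiments then measure how many target labels the transferred information is worth.

There is an evident way to improve on this. Their regression weights depend on the class information alone, whereas the sample also shows how the auxiliary labels depend on one another. Suppose that every auxiliary label agrees with a balanced target 55% of the time, with symmetric errors. In the worst case, a hundred examples are then worth one target label. If the errors cancel in some linear combination, however, every example is worth a full label. Finding that combination is a least squares problem in $K+1$ variables, so one might expect polynomially many examples to suffice.

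They do not. Our results assume A1, large $K$, and *regular* class information: probabilities are bounded away from 0 and 1, and one class has correlation with the target bounded away from 0. The contributions are as follows.

- For every regular class information, the worst-case error of a fixed linear rule cannot be reduced by any fixed percentage for $n_0\le n\le K^{cK}$. This holds even when the target is promised to be nearly affine in the auxiliary labels (Theorem 1).
- With $n\ge K^K$ examples and known auxiliary priors, one estimator matches the best unbiased affine rule on every distribution, up to a factor $1+5/K$ (Theorem 2). Under the promise, this is essentially the supervised error.
- For balanced labels of equal rational accuracy, the exponent in $K^K$ is exact (Theorem 3).

Section 2 discusses earlier work. Section 3 gives the general bounds and the construction behind them. Section 4 treats equal accuracies, and Section 5 concludes. The longer proofs are in the appendix.

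## 2. RELATED WORK

The closest work concerns robust aggregation, limits of adaptation, and ill-conditioned binary matrices.

**Robust Aggregation.** Mazzetto et al. [11] show that, for two balanced classes, attributes with known marginals need not classify better than the best single attribute. De Oliveira, Ishii and Lin [5] treat general decision problems. With two states, the least favorable dependence is the Blackwell supremum of the sources [4]. Our benchmark $J$ comes from that object, and we claim no novelty for it. In these bounds the labels contain no further information. In ours they determine the target, and the learner has a very large sample from which to learn the rule. Positive results on learning the dependence, such as [16], assume a graphical model. Unbiased surrogates for missing labels are standard [12, 14].

**Limits of Adaptation.** Robins and Ritov [15] showed that pointwise efficiency can mislead in high dimension. Portier and Segers [13] justify fitted control variates under a leverage condition. Hanneke and Xu [8] prove that a multitask learner cannot adapt when good sources are hidden among many noisy ones. We also use decoys, but our learner can test each one against exact moment constraints. We defeat that test by repairing moments on a rare event, an idea going back to Bahadur and Savage [2]. Since our observations are binary, the difficulty lies in making the repair extremely small.

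**Ill-Conditioned Binary Matrices.** Håstad [9] and Alon and Vũ [1] constructed threshold functions and 0/1 matrices with weights and inverse entries of size $m^{(1/2+o(1))m}$. Related flat polytopes appear in [6]. We use [1] for Theorem 3. These constructions are free to choose where the flat polytope lies. Theorem 1 needs one that passes through real points dictated by the class information, which Lemma 2 provides.

We know of no earlier superpolynomial lower bound on the sample size needed for efficiency in this model.

## 3. LIMITS OF UNSUPERVISED TRANSFER CLASSIFICATION

We first define the problem and two benchmarks. We then state the bounds, describe the construction, and draw consequences for the method of [17].

### 3.1 Problem Definition

Write $T\in\{\pm1\}$ for the target, $Y\in\{\pm1\}^K$ for the auxiliary labels, and $X\in[-1,1]$ for the value of one feature function. Let $V=\operatorname{Var}T$. The class information $\mathcal C$ consists of
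$$p=\Pr(T=1),\qquad \mu_k(t)=\mathrm E[Y_k\mid T=t].$$
This is the class information of [17] together with the auxiliary priors. Supplying those priors strengthens our lower bounds. Our upper bounds use them.

**Assumption A1.** $\mathrm E[Y_k\mid X,T]=\mu_k(T)$ for every $k$.

Let $\mathcal P(\mathcal C)$ be the set of laws of $(X,T,Y)$ that have class information $\mathcal C$ and satisfy A1. For $0<\tau\le1/2$, call $\mathcal C$ *$\tau$-regular* if
$$\tau\le p\le1-\tau,\qquad |\mu_k(t)|\le1-\tau\ \text{ for all }k,t,\qquad |\mu_1(1)-\mu_1(-1)|\ge\tau .$$

An estimator, possibly randomized, receives $\mathcal C$ and $n$ independent copies of $(X,Y)$. It estimates
$$\theta(P)=\tfrac12\big(\mathrm E[X\mid T=1]-\mathrm E[X\mid T=-1]\big).$$
Together with $\mathrm EX$, this determines the sufficient statistics of the maximum entropy model. Put $\mathrm{Risk}_n(\hat\theta,P)=\mathrm E_P(\hat\theta-\theta(P))^2$.

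### 3.2 Two Benchmarks

A *surrogate* is an affine function $h(Y)$ with $\mathrm Eh=0$ and $\mathrm E[hT]=1$. These conditions depend only on $\mathcal C$. By A1, they give $\mathrm E[Xh]=\theta$. Hence the sample mean of $Xh(Y)$ has risk at most $\mathrm Eh^2/n$.

Let $\ell_P(Y)$ be the least squares affine predictor of $T$, and put $J(P)=\operatorname{Var}\ell_P$. Every surrogate satisfies $\mathrm E[h(\ell_P-\mathrm ET)]=1$. By Cauchy–Schwarz,
$$\min_h\mathrm E_Ph^2=1/J(P),\qquad\text{attained by } h=(\ell_P-\mathrm ET)/J(P).\tag{1}$$
Thus $1/(nJ(P))$ is the *oracle benchmark*. If $T$ is affine in $Y$, it equals the supervised value $1/(nV)$.

The *fixed benchmark* uses $\mathcal C$ alone. Let $A_k$ be $\{Y_k=1\}$ or its complement, chosen so that $z_k=\operatorname{Cov}(1_{A_k},1_{T=1})\ge0$. Put $u_k=\Pr(A_k)$. Let $G$ be the least concave function on $[0,1]$ with $G(0)=G(1)=0$ and $G(u_k)\ge z_k$ for all $k$. Define
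$$J=4\int_0^1G'(u)^2\,du .$$

**PROPOSITION 1.** *Let $\mathcal C$ be $\tau$-regular.*

*(i) One surrogate satisfies $\mathrm E_Ph^2\le1/J$ for all $P\in\mathcal P(\mathcal C)$. Moreover, $\tau^4\le J\le J(P)\le V\le1$.*

*(ii) There are a finitely valued variable $U$, jointly distributed with $T$, and functions $g_k(U)\in[-1,1]$ such that $\operatorname{Var}\mathrm E[T\mid U]=J$ and $\mathrm E[g_k(U)\mid T]=\mu_k(T)$.*

Appendix A gives the proof. The variable $U$ is the Blackwell supremum of [4, 5].

### 3.3 Main Results

Our first theorem says that the fixed benchmark cannot be improved, even on distributions whose labels reveal the target.

**THEOREM 1.** *For all $\tau,\epsilon\in(0,1/2]$ there are $c>0$, $n_0$ and $K_0$ with the following property. Let $K\ge K_0$, let $\mathcal C$ be any $\tau$-regular class information, and let $n_0\le n\le K^{cK}$. Then every estimator has*
$$\mathrm{Risk}_n(\hat\theta,P)\ge\frac{1-\epsilon}{nJ}$$
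*at some $P\in\mathcal P(\mathcal C)$ under which*

*(a) $X$ is a fair sign and is independent of the whole vector $Y$ given $T$, and*

*(b) $|T-\ell(Y)|\le\epsilon$ almost surely for some affine function $\ell$.*

The proof is in Appendix B. Property (a) is stronger than A1. Property (b) gives $T=\operatorname{sign}\ell(Y)$ and $J(P)\ge V-\epsilon^2$. The next theorem, proved in Appendix C, shows that the range of $n$ is optimal up to the constant $c$.

**THEOREM 2.** *Let $\mathcal C$ be $\tau$-regular, let $K$ be sufficiently large in terms of $\tau$, and let $n\ge K^K$. Then one estimator satisfies*
$$\mathrm{Risk}_n(\hat\theta,P)\le\frac{1+5/K}{nJ(P)}\qquad\text{for all }P\in\mathcal P(\mathcal C).$$

Define $n^*(\mathcal C,\delta)$ as the least sample size such that, at it and at every larger size, some estimator has risk at most $(1+\delta)/(nJ(P))$ throughout $\mathcal P(\mathcal C)$.

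**COROLLARY 1.** *Fix $\tau,\delta\in(0,1/2]$. There is $c>0$ such that, for all large $K$, every $\tau$-regular $\mathcal C$ with $J\le V/2$ satisfies*
$$K^{cK}\le n^*(\mathcal C,\delta)\le K^K.$$

PROOF. The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $\epsilon=\tau/4$. Since $V\ge2\tau$, we have $2(1-\epsilon)/V>1.5/(V-\epsilon^2)$. □

### 3.4 Encoding and Forging Labels

We store several candidate targets in disjoint blocks of labels. Each candidate can be read off by an affine function, yet it has almost no effect on the mean of any label.

An *$M$-code for $\mathcal C$, with leak $\gamma$ and error $\zeta$,* consists of:

- a finitely valued variable $S$, jointly distributed with $T$;
- functions $a_k(S)$ and $\tilde T(S)$ with $\mathrm E[a_k(S)\mid T]=\mu_k(T)$ and $\mathrm E[\tilde T(S)\mid T]=T$;
- disjoint blocks $B_1,\dots,B_M\subseteq\{1,\dots,K\}$;
- a randomized map from inputs $(s,t_1,\dots,t_M)$, with $t_j\in\{\pm1\}$, to $Y^\circ\in\{\pm1\}^K$.

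We require two properties on every input.

**(C1)** For $k\in B_j$, $\ \mathrm EY_k^\circ=a_k(s)+v_k\,(t_j-\tilde T(s))$, with constants $|v_k|\le\gamma$. Outside the blocks, $\mathrm EY^\circ_k=a_k(s)$.

**(C2)** For each $j$, a fixed affine function $\ell_j$ that uses no coordinate of another block satisfies $|\ell_j(Y^\circ)-t_j|\le\zeta$ almost surely.

A block that stores a false candidate violates A1 or the class information by only $O(\gamma)$. It can therefore be repaired on a rare event.

**LEMMA 1.** *Take such a code for a $\tau$-regular $\mathcal C$, with $2\gamma\le\tau$. Let $(X,T,S,T_1,\dots,T_M)$ extend the law of $(T,S)$, with $X\perp S\mid T$. Let $Y^\circ$ encode $(S,T_1,\dots,T_M)$. Then there is $Y$ such that the law of $(X,T,Y)$ lies in $\mathcal P(\mathcal C)$ and*
$$\Pr(Y\ne Y^\circ)\le\frac{2\gamma}{\tau}\sum_j\Pr(T_j\ne T).$$
*If $T_j=T$ almost surely, then $|\ell_j(Y)-T|\le\zeta$. If $X\perp(S,T_1,\dots,T_M)\mid T$, then $X\perp Y\mid T$.*

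PROOF. Put $d_j=\mathrm E[T_j-T\mid X,T]$. By (C1), $\mathrm E[Y^\circ_k\mid X,T]=\mu_k(T)+v_kd_j$ for $k\in B_j$.

Given $(X,T)$, and using fresh randomness, overwrite block $j$ with probability $q_j=\gamma|d_j|/\tau\le1$. The new entries are independent signs with means
$$\mu_k(T)-(1-q_j)v_kd_j/q_j\in[-1,1].$$
This gives $\mathrm E[Y_k\mid X,T]=\mu_k(T)$ exactly. The probability bound follows from $\mathrm E|d_j|\le2\Pr(T_j\ne T)$.

If $T_j=T$, block $j$ is never overwritten, so (C2) applies. Under the last hypothesis, each $d_j$ depends on $T$ alone, so the overwriting does not use $X$. □

The main work is to build codes with leak $K^{-\Omega(K)}$. The label means are arbitrary real numbers, and the decoder has enormous coefficients, so an ordinary rounding error would destroy the message. The next lemma realizes prescribed real means exactly, using only lattice points on which the decoder is small.

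**LEMMA 2.** *Let $m\ge4$ be a power of two, $r\in\{0,1,2\}$ and $d=r+(r+2)m$. Let $e^1,\dots,e^r\in\mathbb R^d$. Suppose that the first $r$ coordinates of $e^\alpha$ form the $\alpha$th unit vector, and that its other coordinates have absolute value at most $1/(8m)$. Then there are a linear functional $b$ and a vector $v$, with $b(v)=1$ and $\|v\|_\infty=m^{1-m}$, such that*
$$\Pi=\operatorname{conv}\{w\in\{0,\pm1\}^d:|b(w)|\le1\}$$
*contains $v/3$ and every $e^\alpha/(2m^2)$.*

The proof is in Appendix B.1.

### 3.5 Consequences

**The guarantee of Yang et al.** Theorem 2 of [17] concerns the $2\times d$ matrix of class-conditional means of $d$ features bounded by $R$. Take every feature equal to $RX$. An estimate $\hat U$ of the matrix gives $\hat\theta=\sum_j(\hat U_{1j}-\hat U_{2j})/(2dR)$. By Cauchy–Schwarz, the squared Frobenius error is at least $2dR^2(\hat\theta-\theta)^2$. In the setting of Theorem 1, no method can therefore guarantee expected squared Frobenius error below $2(1-\epsilon)dR^2/(nJ)$.

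**The classifier.** Let $p=1/2$. The laws in Theorem 1 have $\Pr(T=1\mid X)=(1+\theta X)/2$, so the logistic model of [17] is correctly specified. Any predictor $\hat p$ defines $\hat\theta=\hat p(1\mid1)-\hat p(1\mid-1)$. By Pinsker's inequality, its excess log loss is at least $(\hat\theta-\theta)^2/2$. The lower bound $(1-\epsilon)/(2nJ)$ thus applies to the expected excess log loss of every learner.

**Co-occurrence data.** If the covariance matrix of $Y$ is known exactly, the surrogate in (1) is computable, and the oracle benchmark holds at every $n$. In contrast, all laws in our proof have $Y$-marginals within total variation $K^{-\Omega(K)}$ of one fixed law. Theorem 1 therefore remains true if the learner also receives $K^{cK}$ label vectors without features.

## 4. AUXILIARY CLASSES OF EQUAL ACCURACY

Let $\mathcal C_\phi$ have $p=1/2$ and $\mu_k(t)=\phi t$ for all $k$. Then $J=\phi^2$ and $V=1$. The example in the introduction has $\phi=0.1$.

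Here the exponent can be determined. Until $n$ is nearly $K^K$, an estimator that keeps the worst-case guarantee of a single label gains almost nothing on a distribution where the target is exactly linear.

**THEOREM 3.** *Fix a rational $\phi\in(0,1)$ and $\epsilon\in(0,1)$. There are $\delta>0$, $n_0$ and integers $n_K=K^{(1-o(1))K}$ with the following property. For every large $K$ there is $P_0\in\mathcal P(\mathcal C_\phi)$, under which $T$ is exactly a linear function of $Y$, such that for $n_0\le n\le n_K$ and every estimator,*
$$\sup_{P\in\mathcal P(\mathcal C_\phi)}\mathrm{Risk}_n(\hat\theta,P)\le\frac{1+\delta}{n\phi^2}\quad\Longrightarrow\quad\mathrm{Risk}_n(\hat\theta,P_0)\ge\frac{1-\epsilon}{n\phi^2}.$$

The proof is in Appendix D. Since $J(P_0)=1$ and $J(P)\ge\phi^2$ for all $P$, Theorems 2 and 3 give
$$n^*(\mathcal C_\phi,\delta)=K^{(1-o(1))K}$$
for every sufficiently small fixed $\delta>0$.

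## 5. CONCLUSIONS

For regular class information under A1, a fixed linear rule is essentially minimax for $n_0\le n\le K^{cK}$, even among distributions whose target is nearly affine in the labels. After $K^K$ examples, the dependence among the labels can be exploited as well as by the affine oracle. A guarantee of improvement at ordinary sample sizes needs a further assumption, such as a bound on the oracle's coefficients.

These are worst-case results for large $K$. The constant $c$ from our proof is very small, and we make no claim about particular text collections. We have not determined the best $c$ under the promise of Theorem 1, or the exact exponent of $n^*$ for general class information.

## APPENDIX

## A. PROOF OF PROPOSITION 1

(i) The step function $G'$ decreases and has integral zero. Hence, almost everywhere,
$$G'(u)=\sum_k\beta_k(1_{u\le u_k}-u_k),$$
where $\beta_k\ge0$, and $\beta_k>0$ only if $G(u_k)=z_k$. Put $g=\sum_k\beta_k(1_{A_k}-u_k)$. Then $\mathrm Eg=0$ and $\mathrm E[gT]=2\sum_k\beta_kG(u_k)=J/2$. Also
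$$\mathrm Eg^2\le\sum_{k,l}\beta_k\beta_l\big(\min(u_k,u_l)-u_ku_l\big)=J/4 .$$
So $h=2g/J$ is the required surrogate, and (1) gives $J\le J(P)$.

Cauchy–Schwarz on $[0,u_1]$ and $[u_1,1]$ gives $J\ge4z_1^2/(u_1(1-u_1))\ge16z_1^2$. Finally, $z_1=p(1-p)|\mu_1(1)-\mu_1(-1)|/2\ge\tau^2/4$.

(ii) The concave function $\min\{(1-p)u,\,p(1-u)\}$ lies above every point $(u_k,z_k)$. It therefore dominates $G$, and $-p\le G'\le1-p$. Let $\Xi$ be uniform on $[0,1]$, and set $\Pr(T=1\mid\Xi)=p+G'(\Xi)$. Let $U$ be the cell containing $\Xi$ when $[0,1]$ is cut at the points $u_k$. Then $\operatorname{Var}\mathrm E[T\mid U]=J$.

Consider the event that equals $\{\Xi\le u_k\}$ with probability $z_k/G(u_k)$, and is otherwise an independent event of probability $u_k$. It can be generated from $U$, and it has the same joint table with $T$ as $A_k$. Let $g_k(U)$ be the conditional mean of the corresponding label. □

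## B. PROOF OF THEOREM 1

### B.1 Proof of Lemma 2

Name the first $r$ unit vectors $\mathbf l_\alpha$. Name the others $\mathbf h_{\alpha j}$, $\mathbf g_j$ and $\mathbf c_j$, for $\alpha\le r$ and $j\le m$. Let $H$ be a Hadamard matrix of order $m$, so that $H^\top H=mI$. For digits $\sigma_{\alpha ji}\in\{0,\pm1\}$ chosen below, consider the vectors
$$\mathbf l_\alpha-\sum_j\mathbf h_{\alpha j},\qquad \mathbf h_{\alpha j}-\sum_i\sigma_{\alpha ji}\mathbf c_i,\qquad \mathbf g_j-\sum_iH_{ji}\mathbf c_i,\tag{2}$$
$$\mathbf c_{i+1}-\sum_jH_{ji}\mathbf g_j\qquad(i<m).\tag{3}$$
All their entries lie in $\{0,\pm1\}$. Set $b(\mathbf c_i)=m^{i-1}$, and extend $b$ so that it vanishes on (2). Since $H^\top H=mI$, it vanishes on (3) too. Thus the symmetric polytope $\Pi$ contains $\mathbf c_1$ and all vectors in (2) and (3).

Let $\|\cdot\|_\Pi$ be the gauge of $\Pi$. Adding to (3) the vectors of the third kind in (2), with coefficients $H_{ji}$, gives
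$$\|\mathbf c_{i+1}-m\mathbf c_i\|_\Pi\le m+1.\tag{4}$$
Take
$$v=m^{1-m}\mathbf c_m=\mathbf c_1+\sum_{i<m}m^{-i}(\mathbf c_{i+1}-m\mathbf c_i).$$
Then $b(v)=1$ and $\|v\|_\Pi\le1+(m+1)/(m-1)\le3$.

Now eliminate the $\mathbf l$, $\mathbf h$ and $\mathbf g$ coordinates of $e^\alpha$, in that order, using (2). The coefficients used have total absolute value at most $m+2$. What remains is $\sum_iy_i^\alpha\mathbf c_i$. The number $y_i^\alpha$ depends only on digits with last index $i$. Whatever those digits are,
$$\Big|y_i^\alpha-\sum_j\sigma_{\alpha ji}\Big|\le\frac{3m+1}{8m}\le\frac12 .$$

Put $\xi^\alpha_{m+1}=0$ and $\xi_i^\alpha=m\xi^\alpha_{i+1}+y_i^\alpha$. Choose the digits for $i=m,\dots,1$ in turn, so that for each $\alpha$ the sum $\sum_j\sigma_{\alpha ji}$ is an integer nearest to $-m\xi^\alpha_{i+1}$. Inductively this integer lies in $[-m,m]$, so the choice is possible, and $|\xi_i^\alpha|\le1$. Finally,
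$$\sum_iy_i^\alpha\mathbf c_i=\xi_1^\alpha\mathbf c_1+\sum_{i<m}\xi^\alpha_{i+1}(\mathbf c_{i+1}-m\mathbf c_i).$$
By (4), this has gauge at most $m^2$. Hence $\|e^\alpha\|_\Pi\le m^2+m+2\le2m^2$. □

### B.2 Codes for Every Regular Class Information

A *balanced set* is a nonempty set of indices carrying signs $\sigma_k=\pm1$ that sum to zero.

**LEMMA 3.** *Fix an integer $A\ge1$. For large $\nu$, any $x_1,\dots,x_\nu\in[-1,1]^2$ admit at least $\nu/(8A+4)$ disjoint balanced sets with $\|\sum\sigma_kx_k\|_\infty\le\nu^{-A}$.*

PROOF. While at least $\nu/2$ indices are unused, they have $\Omega(\nu^{2A+1})$ subsets of size $2A+1$. The subset sums fall in $O(\nu^{2A})$ squares of side $\nu^{-A}$. Two subsets therefore share a square. Their signed symmetric difference is a suitable balanced set with at most $4A+2$ elements. Remove it and repeat. □

**LEMMA 4.** *Fix $\tau$, $\eta\in(0,\tau]$, $\zeta>0$ and $M$. There is $c'>0$ such that, for all large $K$, every $\tau$-regular $\mathcal C$ has an $M$-code with leak $K^{-c'K}$, error $\zeta$, and $\operatorname{Var}\mathrm E[T\mid S]\le J+\eta$.*

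PROOF. Implicit constants depend only on $\tau,\eta,\zeta,M$. Put
$$\tau'=\eta\tau/2,\qquad\kappa=\tau/30,\qquad L=\lceil1/(\kappa\zeta)\rceil,\qquad q_0=\lceil(2L+1)/\tau'\rceil .$$

*Step 1: the variable $S$.* Take $U$ from Proposition 1. Using fresh randomness, draw a sign $Y_1$ with mean $g_1(U)$ and a Bernoulli($\eta$) variable $\omega$. Let $S=(U,Y_1,\omega T)$. Then $\operatorname{Var}\mathrm E[T\mid S]=(1-\eta)J+\eta V\le J+\eta$.

The code outputs $Y_1$ as its first label, outside all blocks, with $a_1=Y_1$. Set
$$\tilde T=\frac{2Y_1-\mu_1(1)-\mu_1(-1)}{\mu_1(1)-\mu_1(-1)} .$$
Then $\mathrm E[\tilde T\mid T]=T$ and $|\tilde T|\le4/\tau$. For $x\in\mathbb R^2$ write $x[s]=x\cdot(1,\tilde T(s))$. This is affine in $Y_1$, and $|x[s]|\le5\|x\|_\infty/\tau$.

*Step 2: the means $a_k$.* Write $\mu_k(t)=x_k\cdot(1,t)$ with $x_k\in[-1,1]^2$. Some square of side $\tau\tau'/5$ contains $\Omega(K)$ of the points $x_2,\dots,x_K$. Fix one such class $*$, and define
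$$a(S)=\begin{cases}(1-\eta\tau)\,g_*(U),&\omega=0,\\ (1+(1-\eta)\tau)\,\mu_*(T),&\omega=1.\end{cases}$$
Then $\mathrm E[a(S)\mid T]=\mu_*(T)$ and $|a|\le1-2\tau'$.

For classes in the square, put $a_k(s)=a(s)+(x_k-x_*)[s]$. These satisfy $\mathrm E[a_k(S)\mid T]=\mu_k(T)$ and $|a_k|\le1-\tau'$. For the other classes $k\ge2$, put $a_k=g_k(U)$. Labels not used below are drawn as independent signs with means $a_k(s)$.

*Step 3: channels.* A *channel* is a balanced set of $2q\ge2q_0$ classes in the square. Its *output* is $\frac12\sum\sigma_kY^\circ_k$, and its *offset* is $x=\frac12\sum\sigma_kx_k$. Balance gives $\frac12\sum\sigma_ka_k(s)=x[s]$.

A channel can be made to output any integer $w$ with $|w-x[s]|\le2L+1$. To see this, note that the numbers
$$y_k=a_k(s)+\sigma_k(w-x[s])/q$$
lie in $[-1,1]$, and that the numbers $(1+\sigma_ky_k)/2$ sum to the integer $q+w$. They are therefore the inclusion probabilities of a random subset of size exactly $q+w$. Set $Y_k^\circ=\sigma_k$ on that subset and $Y^\circ_k=-\sigma_k$ off it. When the output is a random integer $W$ in this range, we get
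$$\mathrm EY_k^\circ=a_k(s)+\sigma_k(\mathrm EW-x[s])/q.\tag{5}$$

*Step 4: small offsets.* Split the classes in the square into $M$ parts of size $\Omega(K)$, one for each block, and work in one part. Apply Lemma 3 with $A=4$, and merge the resulting sets $q_0$ at a time. This gives $\Omega(K)$ channels with offsets $O(K^{-4})$. Reserve one of them as a *correction channel*, and call its offset $x^0$.

The other offsets span a space of dimension $r\le2$. Choose $r$ of these channels, the *leaders*, whose offsets $x^1,\dots,x^r$ span a parallelotope of maximum volume. By Cramer's rule, each remaining offset has coordinates in $[-1,1]^r$ in this basis. Apply Lemma 3 with $A=2$ to these coordinate vectors, padded with zeros if $r<2$. Taking the corresponding signed unions gives $\Omega(K)$ channels whose coordinates are $O(K^{-2})$.

Choose a power of two $m=\Theta(K)$ so that at least $4m$ such channels exist. Keep $(r+2)m$ of them, together with the leaders. Let $e^\alpha$ list the $\alpha$th coordinates of the offsets of these $d$ channels. For large $K$, Lemma 2 applies and gives $b$, $v$ and $\Pi$. The values $x[s]$ of the $d$ channels form the vector
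$$e(s)=\sum_{\alpha=1}^rx^\alpha[s]\,e^\alpha,\qquad\|e(s)\|_\Pi=O(K^{-4}m^2)\le\tfrac12 .$$

*Step 5: encoding.* To encode $t$, put $N=t-\tilde T(s)$, so that $|\kappa N|\le1/6$. Then $e(s)+\kappa Nv\in\Pi$. Hence there is a random $W\in\{0,\pm1\}^d$ with this mean and with $|b(W)|\le1$. Let the $d$ channels output $W$.

Let the correction channel output $W_0$, an unbiased random rounding of
$$x^0[s]+L\big(b(W)-\mathrm Eb(W)\big)$$
to an adjacent integer. All these outputs are allowed by Step 3, and $\mathrm EW_0=x^0[s]$. By (5), property (C1) holds with leak at most $m^{1-m}\le K^{-c'K}$.

Since $\mathrm Eb(W)=b(e(s))+\kappa N$, the quantity
$$\tilde T(s)+\frac1\kappa\Big(b(W)-b(e(s))-\frac{W_0-x^0[s]}L\Big)$$
differs from $t$ by at most $1/(\kappa L)\le\zeta$. It is a fixed affine function of $Y_1$ and the labels in this block. This proves (C2). □

### B.3 The Lower Bound

We use the van Trees inequality [7] in the following form. If a smooth family on a finite sample space has Fisher information at most $I$ on $[-w,w]$, then every estimator has mean squared error at least $1/(I+\pi^2/w^2)$ at some point of that interval.

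Put $\eta=\epsilon\tau^4/8$. Choose $\Lambda$ with $\pi^2/\Lambda^2\le\eta$, and then $M$ with $4\Lambda^2e^{\Lambda^2}/\sqrt M\le\epsilon/4$. Take the code of Lemma 4 with $\zeta=\epsilon$ and leak $\gamma=K^{-c'K}$. Set $c=c'/2$ and $w=\Lambda/\sqrt n$. Choose $n_0$ so that $n\ge n_0$ implies $w\le1/4$ and $(1-4w^2)^{-1}\le1+\epsilon/8$.

*The hard laws.* Given $S$, draw $T_1,\dots,T_M$ independently from the conditional law of $T$. For $|\theta|\le w$ and $j\le M$, declare $T=T_j$, and draw a sign $X$ with mean $\theta(T_j-\mathrm ET)$. Call the resulting law of $(X,S,T_1,\dots,T_M)$ by the name $Q_{\theta,j}$.

Lemma 1 turns it into a law $P_{\theta,j}\in\mathcal P(\mathcal C)$ with parameter $\theta$ and with properties (a) and (b). The probability that any of the $n$ label vectors differs from $Y^\circ$ is at most $2nM\gamma/\tau$. Note that the law of $Y^\circ$ does not depend on $(\theta,j)$.

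*Hiding the index.* Put $\psi(S)=\mathrm E[T\mid S]-\mathrm ET$. Define $Q_\theta$ like $Q_{\theta,j}$, but draw $X$ with mean $\theta\psi(S)$. The likelihood ratio of $Q_{\theta,j}^n$ to $Q_\theta^n$ is
$$L_j=\prod_{i=1}^n\frac{1+\theta X_i(T_{j,i}-\mathrm ET)}{1+\theta X_i\psi(S_i)} .$$
Under $Q_\theta^n$, given all pairs $(X_i,S_i)$, the $L_j$ are independent with mean one. Since $1+\theta X\psi\ge1/2$ and $\operatorname{Var}(T\mid S)\le1$, we have $\mathrm EL_j^2\le(1+2\theta^2)^n\le e^{2\Lambda^2}$. Therefore
$$\mathrm{TV}\Big(\frac1M\sum_jQ_{\theta,j}^n,\;Q_\theta^n\Big)\le\frac{e^{\Lambda^2}}{\sqrt M}.$$

*Conclusion.* Under $Q_\theta$, the vector $Y^\circ$ is generated from $S$ without using $X$ or $\theta$. The Fisher information of one observation is thus at most
$$\mathrm E\frac{\psi^2}{1-\theta^2\psi^2}\le\frac{J+\eta}{1-4w^2}.$$
Clipping the estimator to $[-w,w]$ does not increase its risk on these laws, and bounds its loss by $4w^2$. The van Trees inequality and the two total variation bounds give
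$$n\max_{\theta,j}\mathrm{Risk}_n(\hat\theta,P_{\theta,j})\ge\frac1{(J+\eta)(1+\epsilon/8)+\eta}-4\Lambda^2\Big(\frac{e^{\Lambda^2}}{\sqrt M}+\frac{2nM\gamma}\tau\Big).$$
Since $\eta\le\epsilon J/8$, the first term is at least $(1-\epsilon/2)/J$. Since $n\gamma\le K^{-cK}$, the subtracted term is below $\epsilon/2\le\epsilon/(2J)$ for large $K$. □

## C. PROOF OF THEOREM 2

Put $D=K+1$, $\bar Y=(1,Y)$ and $C_K=D^{D/2}2^{-K}$. Surrogates are the functions $w\cdot\bar Y$ with $w$ in an affine space $\mathcal A$ determined by $\mathcal C$.

*The oracle's coefficients.* We use the classical fact that a least squares solution is an average of interpolating solutions [3]. Choose a maximal set of coordinates of $\bar Y$ that is linearly independent in $L^2(P)$, and let $r$ be its size. Let $A$ be the $r\times r$ matrix of these coordinates in $r$ independent examples. Let $A_k$ be $A$ with column $k$ replaced by the targets. Cramer's rule and the Cauchy–Binet formula show that the coefficients of $\ell_P$ are
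$$\frac{\mathrm E[\det A\,\det A_k]}{\mathrm E[(\det A)^2]} .$$
A nonzero determinant of an $r\times r$ sign matrix has absolute value between $2^{r-1}$ and $r^{r/2}$. Each coefficient therefore has absolute value at most $r^{r/2}2^{1-r}\le C_K$. So the surrogate in (1) has a coefficient vector with $\|w^*\|^2\le4DC_K^2/J(P)^2$.

*The estimator.* Let $m=\lfloor n/K\rfloor$ and $\lambda=KD$. Let $\hat w$ minimize
$$w^\top\Sigma w=\sum_{i\le m}(w\cdot\bar Y_i)^2+\lambda\|w\|^2$$
over $\mathcal A$. Output the mean of $X_i\,\hat w\cdot\bar Y_i$ over $i>m$. Given $\hat w$, this is unbiased. Its risk is at most $\mathrm E(\hat w\cdot y)^2/(n-m)$, where $y=\bar Y_{m+1}$.

*Analysis.* We use a leave-one-out argument as in [18]. Let $w^+$ be the minimizer when $(w\cdot y)^2$ is added to the objective, and put $\Delta=\hat w-w^+$. The optimality conditions are $\Delta^\top\Sigma\hat w=0$ and $\Delta^\top(\Sigma+yy^\top)w^+=0$. Hence
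$$\frac\lambda D(\Delta\cdot y)^2\le\Delta^\top\Sigma\Delta=(\Delta\cdot y)(w^+\cdot y),$$
so $|\hat w\cdot y|\le(1+1/K)|w^+\cdot y|$. By exchangeability and the optimality of $w^+$,
$$\mathrm E(w^+\cdot y)^2\le\frac1{J(P)}+\frac{\lambda\|w^*\|^2}{m+1}\le\frac1{J(P)}\Big(1+\frac{4K^2D^2C_K^2}{n\tau^4}\Big).$$
Now $C_K^2\le eD\,4^{-K}K^K$. For $n\ge K^K$ and large $K$, the last bracket is thus at most $1+1/K$. The risk is at most
$$\frac{(1+1/K)^3}{(1-1/K)\,nJ(P)}\le\frac{1+5/K}{nJ(P)} .\qquad\square$$

## D. PROOF OF THEOREM 3

The information $\mathcal C_\phi$ is $\tau$-regular with $\tau=\min(\phi,1-\phi)$.

**LEMMA 5.** *Fix rationals $0<\phi<\rho<1$, and put $\psi=\phi/\rho$. For large $K$, $\mathcal C_\phi$ has a 1-code with error zero, a linear decoder, and leak $\gamma=K^{-(1/2-o(1))K}$. Its variable $S$ is a sign with $\mathrm E[S\mid T]=\psi T$.*

PROOF. Alon and Vũ [1] prove that the largest possible absolute value of an entry of the inverse of an invertible 0/1 matrix of order $m$ is $m^{(1/2+o(1))m}$. Take an extremal matrix $A$ of order $m-1$, with rows $A_i$. Let $x$ be the column of $A^{-1}$ that contains the large entry.

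The sign vectors $\mathbf 1$ and $(1,\mathbf 1-2A_i)$ form a basis of $\mathbb R^m$. Their inner products with $w=(-\sum_ix_i,\,x)$ lie in $\{0,-2\}$. Their symmetric convex hull therefore has a boundary point $v$, on the ray through $w$, with $\|v\|_2\le\gamma:=2/\|x\|_\infty$.

Let $b\cdot z=1$ define a facet containing $v$. Write $v=\mathrm EZ^+$ for a random vertex $Z^+$ of this facet. After changing the signs of coordinates, we may assume that $\mathbf 1$ is one of its vertices, so that $b\cdot\mathbf 1=1$.

Set $a_k(s)=\rho s$, $\tilde T=s/\psi$, $\kappa=\psi/2$ and $N=t-\tilde T$. Then $|\kappa N|\le1$. The first $m$ labels are
$$Z=\begin{cases}s\mathbf 1&\text{with probability }\rho,\\ \pm Z^+&\text{with probability }(1-\rho)(1\pm\kappa N)/2 .\end{cases}$$
Their mean is $\rho s\mathbf 1+(1-\rho)\kappa Nv$. The variable $\Gamma=b\cdot Z$ is a sign with mean $\bar\Gamma=\rho s+(1-\rho)\kappa N$.

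The quantities
$$H_0=\rho s,\qquad H_1=\rho s+\tfrac{1-\rho}2(\Gamma-\bar\Gamma)$$
take finitely many rational values in $[-1,1]$, and these values do not depend on $m$. Choose a constant $q$ so that each value is an average of $q$ signs, and take $m=K-2q$. Append two groups of $q$ labels with averages exactly $H_0$ and $H_1$, each in uniformly random order. Every appended label has mean $\rho s$, so (C1) holds with a single block.

Finally, $\bar\Gamma=\Gamma-2(H_1-H_0)/(1-\rho)$ is linear in the labels. Hence so is
$$t=\frac{H_0}\phi+\frac{\bar\Gamma-H_0}{(1-\rho)\kappa}.\qquad\square$$

The next lemma is a quantitative form of the admissibility argument of Hodges and Lehmann [10].

**LEMMA 6.** *For each $\epsilon>0$ there are $\delta_1>0$, $\Lambda$ and $n_1$ with the following property. Let $n\ge n_1$, and let $\hat u$ be a bounded, possibly randomized estimator based on $n$ independent signs of mean $u/\sqrt n$. Write $R(u)=\mathrm E_u(\hat u-u)^2$. If $R\le1+\delta_1$ on $[-\Lambda,\Lambda]$, then $R(0)\ge1-\epsilon$.*

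PROOF. Take $\delta_1\le1/2$, $\Lambda>1$ and $n\ge\Lambda^2/\delta_1$. Let $\beta(u)$ be the bias. The Cramér–Rao inequality gives $R\ge(1-\delta_1)(\beta^2+(1+\beta')^2)$. Hence $2\beta'\le4\delta_1-\beta^2$ on $[-\Lambda,\Lambda]$.

Put $a=\max\{\sqrt{8\delta_1},\,4/(\Lambda-1)\}$. Wherever $|\beta|>a$, we have $\beta'\le-\beta^2/4$. Suppose $\beta(u_0)<-a$ for some $|u_0|\le1$. To the right of $u_0$, the function $1/\beta$ then stays negative and increases at rate at least $1/4$. It starts above $-(\Lambda-1)/4$, which is impossible on $[u_0,\Lambda]$. The case $\beta(u_0)>a$ is symmetric, moving left. So $|\beta|\le a$ on $[-1,1]$.

By Cauchy–Schwarz,
$$(u+\beta(u)-\beta(0))^2\le R(0)\big((1+u^2/n)^n-1\big)\le R(0)(e^{u^2}-1).$$
For $a<1/4$, take $u=\sqrt a$ to get $R(0)\ge(\sqrt a-2a)^2/(e^a-1)$. This tends to 1 as $a\to0$. □

We now prove Theorem 3. Apply Lemma 6 with $\epsilon/2$, and set $\delta=\delta_1/4$. Choose a rational $\rho\in(\phi,1)$ with
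$$\rho^2\ge1-\epsilon/2,\qquad(1+\delta)/\rho^2\le1+\delta_1/2 .$$
Take the code of Lemma 5. Put $n_K=\lfloor\gamma^{-2}/K\rfloor$ and $n_0=\max\{n_1,\Lambda^2/\psi^2\}$.

For $|\theta|\le\Lambda/(\psi\sqrt n)$, let $X$ be a sign with $\mathrm E[X\mid T,S]=\theta T$. Then
$$\Pr(X=x,S=s)=\frac{1+\theta\psi xs}4,\qquad \mathrm E[T\mid X,S]=\frac{\psi S+\theta X}{1+\theta\psi XS}.$$
Let $T_1$ be a sign with $\mathrm E[T_1\mid X,S]=\psi S$, maximally coupled with $T$ given $(X,S)$. The displayed formulas give $\Pr(T_1\ne T)=|\theta|(1-\psi^2)/2$.

Lemma 1 yields $P_\theta\in\mathcal P(\mathcal C_\phi)$ with parameter $\theta$. At $\theta=0$ we have $T_1=T$ and $Y=Y^\circ$. Thus $P_0$ does not depend on $n$, and its target is exactly linear. For $n\le n_K$, the whole sample differs from the sample of $(X,Y^\circ)$ with probability at most
$$\frac{2n\gamma|\theta|}\tau\le\frac{2\Lambda}{\psi\tau\sqrt K}.$$

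The pair $(X,Y^\circ)$ can be simulated from the single sign $XS$ without knowing $\theta$. To do so, draw an independent fair sign $S$, recover $X$, draw $T_1$ with mean $\psi S$, and encode. The sign $XS$ has mean $u/\sqrt n$, where $u=\psi\sqrt n\,\theta$.

Given an estimator that satisfies the hypothesis of the theorem, run it on the simulated sample. Let $\hat u$ be $\psi\sqrt n\,\hat\theta$ clipped to $[-\Lambda,\Lambda]$. For large $K$ and all $|u|\le\Lambda$,
$$R(u)\le\frac{1+\delta}{\rho^2}+\frac{8\Lambda^3}{\psi\tau\sqrt K}\le1+\delta_1 .$$
Lemma 6 gives $R(0)\ge1-\epsilon/2$. The simulation is exact at $\theta=0$, so
$$\mathrm{Risk}_n(\hat\theta,P_0)\ge\frac{(1-\epsilon/2)\rho^2}{n\phi^2}\ge\frac{1-\epsilon}{n\phi^2}.\qquad\square$$
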